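# A Short Analysis of One Pass Black Box Clustering Using Single Element Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

A very cheap way to summarize a probability distribution on the clusterings of a finite set is to output one sample from it. DuBois, Golbeck, and Srinivasan showed that when a clustering is charged its expected distance to a fresh sample, this is an expected 3-approximation under their symmetric-difference distance. We give a short proof from two facts about moving one element between clusters: the distance between two clusterings bounds the number of moves needed to turn one into the other, and a move raises the distance by at most two. The same argument gives their factor of two for the misclassification distance. It also gives their high probability guarantee, with a number of samples that no longer depends on the size of the set.

## 1 Introduction

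Dividing a network into communities is a basic part of understanding it, and on a large network even one pass over the edges is expensive. Motivated by trust in social networks, DuBois, Golbeck, and Srinivasan [5] proposed keeping each edge with a given probability and reporting the connected components that remain.

Their main theorem holds for every distribution on the clusterings of a finite set. It says that one sample has expected cost at most three times the optimum, where the cost of a clustering is its expected distance to an independent sample. If the distance were a metric, the triangle inequality would give a factor of two at once, but their distance is not symmetric. Their proof matches two samples to an optimal clustering and composes the two matchings. It then splits each element's contribution into three cases and compares the resulting sums of probabilities.

In this paper we instead turn the optimal clustering into the sample, one element at a time. The expected number of moves is at most the optimal cost, and each move adds at most two to the cost, so the ratio is at most $1+2$. Each of these two facts involves only two clusterings and one matching. No matchings are composed, no element-by-element cases arise, and the only probabilistic tool is linearity of expectation.

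Section 3.1 states the problem and gives the whole proof of the 3-approximation. Sections 3.2 and 3.3 derive the other guarantees of [5] in the same way. Section 4 returns to trust networks.

## 2 Related Work

We first discuss choosing a representative clustering, and then the ways of comparing clusterings on which our proof draws.

The closest work is [5], which contains the only earlier proof of the 3-approximation that we know. The problem, the algorithms, and the tight example all come from that paper. So do the majority argument that makes a best matching one-to-one and the use of Markov's inequality in Section 3.3. We reprove each of these steps where we need it.

Minimizing the average distance to given clusterings is known as consensus clustering. For a metric, it is folklore that a random input is an expected 2-approximation. Comparing two candidate medians on a small random sample is an idea of Indyk [7]. Section 3.3 adapts it to an asymmetric distance, in a form close to the one Azgor et al. [1, Lemma 2.6] use for the pair-counting metric.

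The least number of single element moves between two clusterings is the *transfer distance* of Régnier [8]; see also Charon et al. [3]. It equals the misclassification distance used by Balcan, Blum, and Gupta [2], and our Fact 1 uses the standard way of turning a matching into moves. DeWolfe, Prałat, and Théberge [4] bound the effect of one element on a different best-match score, in the spirit of our Fact 2. Our contribution is the observation that two such facts suffice for the tight factor of three.

## 3 The Algorithm

The algorithm of [5] sees its input only through a black box that produces random clusterings. For a network, the black box can be a depth first search that decides whether each edge is present on first meeting it. Our analysis does not depend on how the samples are produced.

### 3.1 Definitions and Formal Analysis

The problem is the following.

- A *clustering* of a finite set $U$ is a partition of $U$. As in [5], it comes with as many distinct empty sets as we need. We picture its sets as *boxes* holding the elements.
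- For clusterings $X$ and $Y$, the distance is
$$D_X(Y)=\min_f\sum_{s\in Y}|s\,\triangle\, f(s)|, \tag{1}$$
where $\triangle$ denotes symmetric difference and $f$ assigns an arbitrary box of $X$ to each set of $Y$. Empty sets of $Y$ can be sent to empty boxes for free, so we ignore them.
- Given a distribution $\mathcal P$ on clusterings of $U$, the *cost* of $X$ is $F(X)=E[D_X(Y)]$, where $Y$ is drawn from $\mathcal P$. We let $C$ be a clustering of minimum cost.

Note first that **some optimal $f$ in (1) is one-to-one.** Each $s$ chooses its box separately, and an empty box costs $|s|$. If no box is strictly cheaper, give $s$ an empty box of its own. Otherwise its cheapest box $b$ satisfies
$$|s\triangle b|=|s|+|b|-2|s\cap b|<|s|,$$
so $s$ contains more than half of $b$. Two disjoint sets cannot both do so.

The algorithm is:

*Draw one clustering $C'$ from $\mathcal P$ and output it.*

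**Theorem** (DuBois, Golbeck, and Srinivasan). *For every distribution $\mathcal P$ on the clusterings of a finite set, $E[F(C')]\le 3F(C)$. Equivalently, $E[D_{C'}(Y)]\le 3E[D_C(Y)]$ for independent samples $C'$ and $Y$.*

A *move* takes one element out of its box and puts it in another box, which may be empty. The following two facts hold for all clusterings $X$ and $Y$. In both proofs, $f$ is a one-to-one optimal map in (1).

**Fact 1.** *$X$ can be turned into $Y$ by at most $D_X(Y)$ moves.*

*Proof.* For each $s\in Y$, move the elements of $s\setminus f(s)$ into the box $f(s)$. Every set of $Y$ now lies in a box of its own, so the result is $Y$. The number of moves is $\sum_s|s\setminus f(s)|\le D_X(Y)$. ∎

**Fact 2.** *A move applied to $X$ raises $D_X(Y)$ by at most 2.*

*Proof.* Keep each $s$ assigned to the same box. The move changes two boxes by one element each, and each box appears in at most one term of the sum in (1). ∎

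*Proof of the Theorem.* By Fact 1, at most $D_C(C')$ moves turn $C$ into $C'$. Applying Fact 2 to each of them gives
$$D_{C'}(Y)\le D_C(Y)+2D_C(C'). \tag{2}$$
Both $Y$ and $C'$ have distribution $\mathcal P$, so the right side has expectation $3F(C)$. ∎

The guarantee is a ratio of expectations. The last line of the derivation in [5] prints the ratio inside the expectation, but it is obtained and used there in the sense stated above. The quantity $D_C(Y)$ itself can be zero.

The example in [5] shows that the constant cannot be lowered. Let $A=\{\{1\},\{2\}\}$ have probability $1-q$ and let $B=\{\{1,2\}\}$ have probability $q$, where $0<q\le 1/2$. Then $D_A(B)=1$ and $D_B(A)=2$, so $F(A)=q$ is optimal and $F(B)=2(1-q)$. A sample has expected cost
$$(1-q)\cdot q+q\cdot 2(1-q)=3(1-q)F(A),$$
and the ratio tends to 3 as $q\to0$.

### 3.2 Expected 2-Approximation

The second distance considered in [5] is that of Balcan et al. [2], which counts misplaced elements under the best matching:
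$$M_X(Y)=\min_{f\text{ one-to-one}}\ \sum_{s\in Y}|s\setminus f(s)|.$$
The proof of Fact 1 turns $X$ into $Y$ in $M_X(Y)$ moves. Fact 2 holds with 1 in place of 2, because only the moved element can become misplaced. So (2) becomes
$$M_{C'}(Y)\le M_C(Y)+M_C(C').$$
Taking $C$ optimal for $M$ and then taking expectations gives the factor of two.

### 3.3 Multiple Samples

We return to the distance $D$. To obtain a guarantee with high probability, [5] draws $m$ candidate clusterings and $l$ test clusterings, all independently from $\mathcal P$. The output is a candidate $X$ that minimizes the sum of $D_X(Y)$ over the test clusterings $Y$. We prove the following.

*Let $\epsilon,\delta>0$ and $\tau,p\in(0,1)$, and take*
$$m=\lceil\log_{1+\epsilon}(1/\tau)\rceil,\qquad l=\lceil 8(1+1/\delta)^2\ln(m/p)\rceil.$$
*Then with probability at least $1-\tau-p$, the output costs at most $(3+2\epsilon)(1+2\delta)F(C)$.*

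This is the guarantee of [5], except that their value of $l$ contains a factor of $|U|$.

First we find a good candidate. By the Theorem, the nonnegative variable $F(C')-F(C)$ has mean at most $2F(C)$. Markov's inequality gives
$$\Pr[F(C')>(3+2\epsilon)F(C)]\le 1/(1+\epsilon).$$
(If $F(C)=0$, this probability is zero.) Hence, with probability at least $1-\tau$, the cheapest candidate $A$ has $F(A)\le(3+2\epsilon)F(C)$.

Now fix the candidates and consider one, $B$, with $F(B)>(1+2\delta)F(A)$. Put $S=F(A)+F(B)>0$. By averaging, some clustering $Z$ has $D_A(Z)+D_B(Z)\le S$. Moves are reversible, so by Fact 1 we can pass between $A$ and $B$, by way of $Z$, in at most $S$ moves. By Fact 2, the variable
$$W=D_B(Y)-D_A(Y)$$
therefore always lies in $[-2S,2S]$. Its mean is $\mu=F(B)-F(A)>\delta S/(1+\delta)$.

Candidate $B$ can be chosen only if the $l$ test values of $W$ have a nonpositive sum. For independent variables with mean $\mu>0$ lying in an interval of length $w$, Hoeffding's inequality [6] bounds the probability of this event by $\exp(-2l\mu^2/w^2)$. With $w=4S$, the bound is at most
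$$\exp\left(-\frac{l}{8(1+1/\delta)^2}\right)\le\frac pm .$$
A union bound over the candidates $B$ completes the proof. ∎

## 4 Trust Inference Application

In the trust model of [5], each edge is present independently with a probability reflecting the direct trust between its endpoints, and $\mathcal P$ is the distribution of the connected components. The results above apply to every finite network of this kind. The factor of three is tight even here, since the example in Section 3.1 is a single edge with probability $q$. By Section 3.3, the number of passes over the edges needed for a given accuracy and confidence does not grow with the network. We refer to [5] for experiments on real data.

## 5 Conclusion

We have given a short proof that a single sample is an expected 3-approximation under the distance of [5]. On average the sample is at most $F(C)$ moves from the optimum, and each move costs at most two. The same two facts give the factor of two for the misclassification distance and remove the dependence on $|U|$ from the number of samples in the high probability guarantee.
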